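# Non-Euclidean Factored Gradient Methods with Arbitrary Initialization and Optimal Width

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hsieh et al. state that nuclear and spectral gradient descent on a rank-$r$ factor minimize a smooth convex function at rate $O(1/k)$ from a good initialization. A $2\times2$ example shows that this statement is false. We replace it by a guarantee that holds from every initialization, for minimizers of every rank, and in every Schatten norm. In the nuclear norm, with a rank-$r$ minimizer at initial distance $D$ and $m$ spare columns, our method has error $\tilde O(D^2/k^2)+O(D^4/\min\{k,m+2\})$. It does not need to know $D$.**

**We also determine the accuracy attainable with $s\ge2r$ columns. It is of order $D^4/s$ under nuclear-norm smoothness and, up to logarithms, $D^4(r/s)^2$ under spectral-norm smoothness. The matching lower bounds apply to all randomized first-order methods, on instances with a unique rank-$r$ minimizer.**

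***Index Terms*—Matrix factorization, Schatten norms, acceleration, oracle complexity**

## I. Introduction

Consider a smooth convex program over symmetric $p\times p$ matrices,

$$\min_{X\succeq0} f(X), \tag{I.1}$$

with minimizer $X^\star$ and optimal value $f^\star$. When $X^\star$ has small rank $r$, it is common to store only a factor $U\in\mathbb R^{p\times r}$ and to solve

$$\min_U f(UU^\top). \tag{I.2}$$

Hsieh et al. [1] proposed steepest descent on (I.2) in the nuclear or the spectral norm, because many objectives have their best smoothness constant $L$ in these norms. Their Theorems 1 and 3 assert an $O(1/k)$ rate when the whole initial sublevel set lies close to an optimal factor.

Two questions arise. Can the initialization assumption be removed and the rate improved? And does the geometry of $f$ affect how many columns are needed?

We first show that the assertion of [1] fails with $r$ columns, however good the initialization. We then answer both questions positively. Let $D$ be the distance from the initial factor to an optimal one, and let $\beta$ be the smoothness scale of (I.2) at the initial point. In the nuclear norm, Theorem 1 gives

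$$f(X_k)-f^\star=O\left(\frac{\beta D^2\log(2r)}{k^2}+\frac{LD^4}{\min\{k,m+2\}}\right) \tag{I.3}$$

with $r+m$ columns, for every $D$. The bound announced in [1] is of order $\beta D^2/k$. In (I.3) this term is accelerated, and only a term of fourth order in $D$ remains slow.

For smoothness in the Schatten-$q$ norm and $s\ge2r$ columns, Theorems 1–3 identify the best error reachable with polynomially many queries:

$$\frac{LD^4}{s}\quad(1\le q\le2),\qquad\qquad \frac{LD^4\,r^{2-4/q}}{s^{2-2/q}}\quad(2\le q\le\infty). \tag{I.4}$$

This is exact up to a constant for $q=1$, and up to logarithms otherwise.

**Related work:** The formulation (I.2) is due to Burer and Monteiro [2]. Euclidean gradient descent for general $f$ is studied in [3], and is accelerated under restricted strong convexity in [4]. The recent analyses [5], [6] of spectral updates treat quadratic factorization losses. Zhang and Zhang [7] quantify how close to the solution spurious critical points can lie in matrix sensing. Our counterexample is an instance of that phenomenon.

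The closest guarantees under smoothness alone come from Frank–Wolfe and conic descent methods [8]–[10]. They give error $O(L(\mathrm{Tr}X^\star)^2/k)$ with $k$ columns. Eigenvector steps are combined with factored descent in [11]–[13]. In the slow term of (I.3), $D^2$ takes the place of $\mathrm{Tr}X^\star$, so a warm start provably saves columns and eigenvector computations.

Gradient sliding [14] needs only $O(\varepsilon^{-1/2})$ gradients for accuracy $\varepsilon$, but keeps the Frank–Wolfe number of eigenvector computations. The faster low-rank methods of [15]–[17] rely on complementarity or growth conditions, which we do not assume. The classical lower bound on rank [9] uses a minimizer of full rank, whereas ours has a unique minimizer of rank $r$.

Several of our tools are borrowed. The momentum scheme is Nesterov's, in the form given by Tseng [18]. Penalized conditional gradient steps appear in [12], and replacement of a stored component in [19]. Thresholding at a prescribed rank is analyzed in [20], and our trace accounting for it is modeled on Frequent Directions [21]. Hiding a direction from an oracle goes back to [22].

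## II. Background

### A. Notation

Fix $q\in[1,\infty]$. We write $\|\cdot\|$ for the Schatten-$q$ norm and $\|\cdot\|^\star$ for its dual. Thus $q=1$ is the nuclear case and $q=\infty$ the spectral case. Other Schatten norms are written $\|\cdot\|_{S_a}$, and $\|\cdot\|_F$ is the Frobenius norm. We often use $\|AB^\top\|\le\|A\|_{S_\infty}\|B\|\le\|A\|\|B\|$.

The positive part of a symmetric matrix $M$ is $[M]_+$, and its best rank-$r$ approximation is $(M)_r$. We set $X_0=U_0U_0^\top$ and

$$D(U,V)=\min_{R\text{ orthogonal}}\|U-VR\|,\qquad \ell=\begin{cases}1,&q\le2,\\ r,&q>2.\end{cases}$$

### B. Smoothness and matrix operators

Throughout, $f$ is convex on the space of symmetric matrices, (I.1) has a minimizer, and $f$ is $L$-smooth:
$$\|\nabla f(X)-\nabla f(X')\|^\star\le L\|X-X'\|.$$
Optimality gives $G^\star:=\nabla f(X^\star)\succeq0$.

**Properties 1.** *(i) [23, Theorem 5.8] For convex differentiable $f$, $L$-smoothness is equivalent to each of the two inequalities*

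$$\frac{(\|\nabla f(X')-\nabla f(X)\|^\star)^2}{2L}\le f(X')-f(X)-\langle\nabla f(X),X'-X\rangle\le\frac L2\|X'-X\|^2. \tag{II.1}$$

*(ii) [24] With respect to $\|\cdot\|_{S_a}$, the function $\frac12\|\cdot\|_{S_a}^2$ is $(a-1)$-strongly convex for $1<a\le2$, and $(a-1)$-smooth for $2\le a<\infty$.*

As in [1], $K^\#$ denotes a matrix with $\langle K,K^\#\rangle=\|K^\#\|^2=(\|K\|^\star)^2$. For symmetric $G$, define

$$\Lambda(G)=\max\{\langle G,BB^\top\rangle:\ B\in\mathbb R^{p\times r},\ \|B\|\le1\}. \tag{II.2}$$

A maximizer can be formed from at most $\ell$ leading eigenvectors of $G$. For $q\le2$, we have $\Lambda(G)=\max\{\lambda_{\max}(G),0\}$. In all cases,
$$0\le\Lambda(G)\le\|(G)_r\|^\star,\qquad \Lambda(G)\le\Lambda(G')+\|G-G'\|^\star.$$

### C. Review of fixed-width methods

With $X_i=U_iU_i^\top$, Algorithms 1 and 4 of [1] are

$$U_{i+1}=U_i-\eta_i[\nabla f(X_i)U_i]^\#,\qquad 0<\eta_i\le\frac{1}{4\max\{L\|X_i\|_{S_\infty},\|(\nabla f(X_i))_r\|^\star\}}. \tag{II.3}$$

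Let $X^\star=U^\star U^{\star\top}$ with $U^\star\in\mathbb R^{p\times r}$, and put
$$\tilde D=\sup\{D(U,U^\star):f(UU^\top)\le f(X_0)\}.$$
Theorems 1 and 3 of [1] state that $f(X_k)-f^\star\le4.5\tilde D^2/\sum_{i<k}\eta_i$ whenever $X^\star$ has rank $r$ and $\tilde D\le\sigma_r(U^\star)/10$.

**Proposition 1.** *Let $0<\delta\le1$, $U_0=(1,0)^\top$, $U^\star=(1,\delta)^\top$, and*

$$f(X)=(X_{11}-1)^2+4(X_{22}-\delta X_{12})^2+(X_{22}-\delta^2)^2.$$

*Then $f$ is strongly convex, its minimizer is $U^\star U^{\star\top}$, and $\tilde D\le3\delta$. Nevertheless, $U_0$ is a strict local minimizer of (I.2), with error $\delta^4$.*

The iteration (II.3) never leaves this $U_0$. Hence the two theorems fail, even if $1/10$ is replaced by a smaller positive constant. For $\delta\le1/100$, the example also contradicts Theorem 4.1 in the arXiv version of [3].

The correct statement for (II.3) has an additional quartic term, and needs no smallness assumption.

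**Proposition 2.** *If $\tilde D<\infty$, the iterates (II.3) satisfy*

$$f(X_k)-f^\star\le\frac{4\tilde D^2}{\sum_{i<k}\eta_i}+\frac L2\tilde D^4.$$

*Proof.* Both propositions are proved in Appendix A. □

## III. Accelerated Nuclear Gradient Methods for PSD-Constrained Problems

Our model case is the phase retrieval loss $\frac1{2n}\sum_j(a_j^\top Xa_j-b_j)^2$ with unit vectors $a_j$, which is $1$-smooth in the nuclear norm. The method and its analysis, however, work for every $q$.

### A. A factored method with spare columns

The iterate is $X_i=U_iU_i^\top+S_i$. The second part is stored in $m$ slots:

$$S_i=\sum_{j=1}^mc_jB_jB_j^\top,\qquad c_j\ge0,\quad\|B_j\|\le1,\qquad\tau_i=\sum_{j=1}^mc_j.$$

Each $B_j$ has at most $\ell$ nonzero columns, so $X_i$ has a factor of width $r+\ell\min\{i,m\}$. Define

$$\beta=L\|X_0\|_{S_\infty}+\Lambda(\nabla f(X_0)),\qquad\theta_i=\frac2{i+2},$$
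$$\epsilon_i=\frac{2}{\min\{i,m\}+2},\qquad\mu_i=L\epsilon_i,\qquad w_i=(i+1)\mu_i.$$

There are two choices for the proximal term.

- **Plain:** $\Pi_i(Z)=4\|Z-U_0\|^2$.
- **Accelerated:** $\Pi_i(Z)=\omega(Z)-\omega(Z_i)-\langle\nabla\omega(Z_i),Z-Z_i\rangle$.

For $q\le2$, take $\kappa=e^2(1+\ln r)$ and $\omega(Z)=\kappa\|Z-U_0\|_{S_b}^2$, where $b=\max\{q,1+1/(1+\ln r)\}$. Then $\|\cdot\|_{S_b}\le\|\cdot\|\le e\|\cdot\|_{S_b}$ on $\mathbb R^{p\times r}$. For $q>2$, take $\kappa=r^{1-2/q}$ and $\omega(Z)=\|Z-U_0\|_F^2$. By Properties 1, the accelerated choice satisfies

$$\Pi_i(Z)\ge\|Z-Z_i\|^2,\qquad\Pi_0(Z)\le\kappa\|Z-U_0\|^2. \tag{III.1}$$

**Algorithm 1** Factored descent with spare columns

Input: $U_0\in\mathbb R^{p\times r}$, $L$, and $m\ge0$. Set $Z_0=U_0$ and all $c_j,B_j$ to zero. For $i=0,\dots,k-1$:

1. Set $Y_i=(1-\theta_i)U_i+\theta_iZ_i$ and $G_i=\nabla f(Y_iY_i^\top+S_i)$.
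2. Let $Z_{i+1}$ minimize $\varphi_i+18\beta\Pi_i$, where
$$\varphi_i(Z)=2(i+1)\langle G_iY_i,Z\rangle+8000\,w_i\|Z-U_0\|^4.$$
3. Set $U_{i+1}=(1-\theta_i)U_i+\theta_iZ_{i+1}$.
4. Compute $\lambda_i=\Lambda(-G_i)$ and a maximizer $B$. Put
$$t_i=\frac{\lambda_i}{100\mu_i},\qquad\Gamma_i=\langle G_i,S_i\rangle+31\mu_i\tau_i^2+\frac{\lambda_i^2}{200\mu_i}.$$
5. If $m\ge1$ and $\Gamma_i>0$, multiply all weights by $1-\epsilon_i$, overwrite the matrix in a slot of least weight by $B$, and add $\epsilon_it_i$ to that weight. Otherwise keep the slots unchanged.

Return $U_k$ and the slots.

With the plain choice, $Z_{i+1}-U_0$ is a scalar multiple of $[G_iY_i]^\#$, the direction used in [1]. With the accelerated choice, Step 2 reduces to a thin SVD and a convex problem in $r$ variables. In the nuclear case, Step 4 needs one eigenvector.

### B. Convergence rate

**Theorem 1.** *Let $U_0$ be arbitrary. Write a minimizer of (I.1) in any way as $X^\star=VV^\top+T$, with $V\in\mathbb R^{p\times r}$ and $T\succeq0$, and set $D=\|V-U_0\|$. For all $k\ge1$ and $m\ge0$, the accelerated version of Algorithm 1 satisfies*

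$$f(X_k)-f^\star\le\frac{36\,\kappa\beta D^2}{k^2}+\frac{4\cdot10^4\,L\,(D^2+\mathrm{Tr}\,T)^2}{\min\{k,m+2\}}. \tag{III.2}$$

*The plain version satisfies the same bound with first term $144\beta D^2/k$.*

*Proof.* See Appendix B. □

**Remark 1.** *If $\mathrm{rank}(X^\star)\le r$, we may take $T=0$ and $D=D(U_0,U^\star)\le\tilde D$. Under the hypotheses of [1], $LD^2\le\beta/81$. With $m\ge k$, the plain version then attains the order announced there, in both the nuclear and the spectral norm. Theorem 1 itself involves neither $\sigma_r(U^\star)$ nor a sublevel set. We have not optimized its constants.*

## IV. Narrower Factors under Spectral Smoothness

The function $X\mapsto\mathrm{lse}(Xx)$, where lse denotes log-sum-exp, is $\|x\|_2^2$-smooth in the spectral norm [1, Lemma 1]. Under spectral smoothness, Theorem 1 reaches error $O(LD^4r/s)$ with $s$ columns. We now improve the factor $r/s$ to its square.

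Let $P$ be the orthogonal projector onto the range of $U_0$, and let $P_\perp=I-P$.

**Algorithm 2** Gradient descent with shrinkage outside the initial range

Input: $U_0$, $L$, and a width $s\ge r$. For $i=0,\dots,k-1$, set

$$X_{i+1}=\Big[X_i-\tfrac1L\big(\nabla f(X_i)+\xi_iP_\perp\big)\Big]_+,$$

where $\xi_i\ge0$ is the smallest number for which the result has rank at most $s$.

The iterates are stored as factors of width $s$. Finding $\xi_i$ is a monotone scalar search, in which each trial uses $s+1$ leading eigenpairs.

**Theorem 2.** *Let $q\ge2$, let $U_0$ be arbitrary, and put $\nu=\mathrm{Tr}(P_\perp X^\star)/(s-r+1)$. Algorithm 2 satisfies*

$$\min_{1\le i\le k}f(X_i)-f^\star\le\frac{L\big(\|X_0-X^\star\|_F^2+r\nu^2\big)}{k}+\frac L2(s+1)^{2/q}\nu^2. \tag{IV.1}$$

*If $\mathrm{rank}(X^\star)\le r$, $D=D(U_0,U^\star)$ and $s\ge2r$, the last term is at most $2LD^4r^{2-4/q}s^{2/q-2}$.*

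*Proof.* See Appendix C. □

For $q=\infty$, accuracy $\varepsilon$ therefore needs $O(r+rD^2\sqrt{L/\varepsilon})$ columns. The Frank–Wolfe bounds require a number proportional to $1/\varepsilon$. The price, compared with Theorem 1, is that the first term of (IV.1) is Euclidean and is not accelerated.

## V. Lower Bounds for Methods of Bounded Width

A *method of width $s$* receives $f$ and $\nabla f$ at PSD matrices of rank at most $s$. It chooses each query from a random seed and the previous answers. Its computation and memory are unrestricted, and its output counts as a query. Put $\gamma=\max\{1,2-2/q\}$.

**Theorem 3.** *Let $1\le r\le s$, $N\ge1$, $L>0$ and $0<\delta\le1$. Let $n\ge8s\ln(4Ns^2)$ be a multiple of $\ell$, and set*
$$p=r+n,\qquad a=\max\{2,\min\{q,\ln p\}\},\qquad U_0=\begin{bmatrix}I_r\\0\end{bmatrix}.$$
*For every method of width $s$, there is a convex $L$-smooth $f$ with the following properties.*

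1. *Problem (I.1) has a unique minimizer $U^\star U^{\star\top}$, of rank $r$. Moreover, $\sigma_r(U^\star)\ge1$, $D:=D(U_0,U^\star)=\ell^{1/q}\delta$, and $\tilde D\le4r^2\delta$.*
2. *With probability at least $1/2$, each of the first $N$ queries $X$ satisfies*

$$f(X)-f^\star\ge\frac{LD^4\,\ell^{2-4/q}}{3000\,a}\min\{s^{-\gamma},\,n^{2/q-2}\}. \tag{V.1}$$

*Proof.* See Appendix D. □

For $q=1$, the right side of (V.1) is $LD^4/(6000s)$, and $N$ may be exponential in $n/s$. For other $q$, take $n=O(s\log(2Ns))$. Together with Theorems 1 and 2, this proves (I.4).

When $\delta\le1/(40r^2)$, these instances satisfy the hypotheses of [1]. Its dimension-free conclusion therefore cannot be restored by any other method of fixed width.

**Remark 2.** *In the nuclear case, the dependence on $k$ in (III.2) is also sharp in the following sense.*

*First, apply Theorem 3 with $s=r+k$. For $k\ge r$, every method that adds at most one column per query has worst-case error $\Omega(LD^4/k)$.*

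*Second, in high dimension, every deterministic first-order method has error $\Omega(LD^2/k^2)$ on some convex $L$-smooth $\phi:\mathbb R^n\to\mathbb R$ with a minimizer $x^\star$ of norm at most $D$ [22]. Take $f(X)=\phi(Be_1)$, where $B$ is the lower-left $n\times r$ block of $X$. Then $[I_r;\,x^\star e_1^\top]$ is an optimal factor, and $\beta\le2L$ when $D\le1$. So the first term of (III.2) is optimal among deterministic methods, up to $\log(2r)$.*

## VI. Extension to Non-PSD Programs

Let $f$ be convex and $L$-smooth on $\mathbb R^{p_1\times p_2}$. Following [1, Section V], define $\hat f(X)=f(X_{12})$, where $X_{12}$ is the off-diagonal block of a symmetric matrix of size $p_1+p_2$. Since $\|X_{12}\|\le\|X\|$, (II.1) shows that $\hat f$ is $L$-smooth.

If $AB^\top$ minimizes $f$ and $V=[A;B]$, then $VV^\top$ minimizes $\hat f$. Theorems 1 and 2 therefore apply to any optimal pair $(A,B)$, balanced or not. It matters here that only the initial distance is used. The rescaling $(A,B)\mapsto(tA,B/t)$ makes $\tilde D$ infinite for the lifted problem.

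## VII. Conclusion

A good initialization does not make fixed-width factored descent converge for general smooth convex objectives. It does determine how many spare columns are needed, and so does the norm in which the objective is smooth. Two questions remain open here: the optimal nuclear-norm error for $r\le s<2r$, and whether the width of Theorem 2 is compatible with an accelerated rate.

## Appendix A. Proofs of Propositions 1 and 2

*Proposition 1.* The three affine forms in $f$ have independent linear parts and vanish at $U^\star U^{\star\top}$. This gives strong convexity and $f^\star=0$. For $U=(x,y)^\top$,

$$f(UU^\top)=(x^2-1)^2+4y^2(y-\delta x)^2+(y^2-\delta^2)^2.$$

At $(1,0)$ the value is $\delta^4$, the gradient is zero, and the Hessian is $\mathrm{diag}(8,4\delta^2)$. On the sublevel set, $\big||x|-1\big|\le\delta^2$ and $y^2\le2\delta^2$. Hence $\tilde D^2\le\delta^4+(1+\sqrt2)^2\delta^2\le9\delta^2$. □

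*Proposition 2.* Here and in Appendix B we use, for symmetric $G$, the identity

$$\langle G,WW^\top-YY^\top\rangle=2\langle GY,W-Y\rangle+\langle G,(W-Y)(W-Y)^\top\rangle. \tag{A.1}$$

Let $G=\nabla f(X_i)$ and $y_i=\|GU_i\|^\star$. Since $y_i\le\|(G)_r\|^\star\|U_i\|_{S_\infty}$, the step has norm $\eta_iy_i\le\|U_i\|_{S_\infty}/4$. Therefore $\|X_{i+1}-X_i\|\le\frac94\|U_i\|_{S_\infty}\eta_iy_i$. By (II.1) and (A.1),

$$f(X_{i+1})\le f(X_i)-\big(2-\tfrac14-\tfrac{81}{128}\big)\eta_iy_i^2\le f(X_i)-\eta_iy_i^2.$$

So the iterates stay in the sublevel set, and some $H=U^\star R-U_i$ with $R$ orthogonal has $\|H\|\le\tilde D$.

Put $g=\|G-G^\star\|^\star$. Since $G^\star\succeq0$, we have $\langle G,HH^\top\rangle\ge-g\tilde D^2$. The left inequality in (II.1) then gives

$$f(X_i)-f^\star\le2y_i\tilde D+g\tilde D^2-\frac{g^2}{2L}\le2y_i\tilde D+\frac L2\tilde D^4.$$

The numbers $e_i=f(X_i)-f^\star-\frac L2\tilde D^4$ are nonincreasing, and we may assume $e_k>0$. Then $e_{i+1}\le e_i-\eta_ie_i^2/(4\tilde D^2)$ for $i<k$. Hence $1/e_{i+1}\ge1/e_i+\eta_i/(4\tilde D^2)$, and summing proves the claim. □

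## Appendix B. Proof of Theorem 1

Put $\Delta=D^2+\mathrm{Tr}\,T$ and $\sigma=\|U_0\|_{S_\infty}$, and define

$$u_i=\|U_i-U_0\|,\qquad z_i=\|Z_i-U_0\|,\qquad\rho_i=\max\{u_i,z_i,z_{i+1}\},$$
$$h_i=\|Z_{i+1}-Z_i\|,\qquad e_i=f(X_i)-f^\star+30\mu_i\tau_i^2,\qquad A_i=\frac{i(i+1)}2.$$

Then $A_{i+1}(1-\theta_i)=A_i$, $A_{i+1}\theta_i=i+1$ and $A_{i+1}\theta_i^2\le2$. Also, $\mu_i$ is nonincreasing and $\epsilon_i\ge\theta_i$. Within one iteration we drop the index $i$ and mark the next iterate by $+$.

**Lemma 1.** *If $m\ge1$, then*

$$\langle G,S^+-S\rangle+L\|S^+-S\|^2+30\mu\big((\tau^+)^2-\tau^2\big)\le-\theta\Gamma. \tag{B.1}$$

*Proof.* If $\Gamma\le0$, the left side is zero and the claim holds. Otherwise, let $j$ be the overwritten slot. Then

$$S^+-S=\epsilon(tBB^\top-S)+(1-\epsilon)c_j(BB^\top-B_jB_j^\top).$$

Since $\epsilon\ge2/(m+2)$, we have $(1-\epsilon)c_j\le(1-\epsilon)\tau/m\le\epsilon\tau/2$. By the choice of $B$, the second summand has nonpositive inner product with $G$. Hence

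$$\langle G,S^+-S\rangle\le-\epsilon(\lambda t+\langle G,S\rangle),\qquad\|S^+-S\|\le\epsilon(2\tau+t).$$

From $\tau^+=(1-\epsilon)\tau+\epsilon t$ we get

$$(\tau^+)^2-\tau^2=\epsilon\big[t^2-\tau^2-(1-\epsilon)(\tau-t)^2\big].$$

We also have

$$(2\tau+t)^2+\tau^2\le30(1-\epsilon)(\tau-t)^2+20t^2.$$

For $i=0$ this holds because $\tau=0$. For $i\ge1$ it follows from $\epsilon\le2/3$ and $5\tau^2-24\tau t+29t^2\ge0$.

The left side of (B.1) is therefore at most

$$\epsilon\big[-\lambda t-\langle G,S\rangle+50\mu t^2-31\mu\tau^2\big]=-\epsilon\Gamma\le-\theta\Gamma.\qquad\square$$

**Lemma 2.** *For every $m\ge0$,*

$$e^+\le(1-\theta)e+2\theta\langle GY,Z^+-V\rangle+9\beta\theta^2h^2+\theta\mu(2000\Delta^2+544\rho^4). \tag{B.2}$$

*Proof.* Let $M=YY^\top+S$, so that $G=\nabla f(M)$. The definition of $\lambda$ gives $\langle G,HH^\top\rangle\ge-\lambda\|H\|^2$ for every $H\in\mathbb R^{p\times r}$. Decomposing $T$ into rank-one terms gives $\langle G,T\rangle\ge-\lambda\mathrm{Tr}\,T$. By convexity and (A.1),

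$$\begin{aligned}f(X)&\ge f(M)+2\langle GY,U-Y\rangle-\lambda\theta^2\|U-Z\|^2,\\ f^\star&\ge f(M)+2\langle GY,V-Y\rangle-\langle G,S\rangle-\lambda(\|V-Y\|^2+\mathrm{Tr}\,T).\end{aligned} \tag{B.3}$$

Combining these with weights $1-\theta$ and $\theta$ yields

$$f(M)\le(1-\theta)f(X)+\theta f^\star+\theta\big[2\langle GY,Z-V\rangle+\langle G,S\rangle+\lambda\bar t\,\big], \tag{B.4}$$

where
$$\bar t=\|V-Y\|^2+\mathrm{Tr}\,T+\theta(1-\theta)\|U-Z\|^2\le2\Delta+3\rho^2.$$
By Young's inequality and Cauchy–Schwarz,

$$\lambda\bar t\le\frac{\lambda^2}{200\mu}+50\mu\bar t^{\,2}\le\frac{\lambda^2}{200\mu}+\mu(2000\Delta^2+500\rho^4). \tag{B.5}$$

Next, $U^+-Y=\theta(Z^+-Z)$, so $\|U^+U^{+\top}-YY^\top\|\le2(\sigma+\rho)\theta h$. Smoothness and (A.1) give

$$\begin{aligned}f(X^+)\le{}&f(M)+2\theta\langle GY,Z^+-Z\rangle+\theta^2h^2\big[\Lambda(G)+8L(\sigma^2+\rho^2)\big]\\&+\langle G,S^+-S\rangle+L\|S^+-S\|^2.\end{aligned} \tag{B.6}$$

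We have $\Lambda(G)\le\Lambda(\nabla f(X_0))+L\|M-X_0\|$ and
$$\|M-X_0\|\le(2\sigma+\rho)\rho+\tau\le\sigma^2+2\rho^2+\tau.$$
So the bracket in (B.6) is at most $9\beta+L(10\rho^2+\tau)$. Since $h\le2\rho$ and $L\theta\le\mu$,

$$\theta^2h^2L(10\rho^2+\tau)\le\theta\mu(40\rho^4+4\rho^2\tau)\le\theta\mu(44\rho^4+\tau^2).$$

For $m\ge1$, add (B.1), (B.4) and (B.6), and use (B.5). The terms $\langle G,S\rangle$ and $\lambda^2/(200\mu)$ cancel, and $\tau^2$ is left with coefficient $30\mu(1-\theta)$. Since $\mu^+\le\mu$, this proves (B.2).

For $m=0$, we have $S=S^+=0$, $\tau=0$ and $\mu=L$. Only the term $\theta\lambda^2/(200L)$ remains to be cancelled. By (II.1), we may add $(\|G-G^\star\|^\star)^2/(2L)$ to the right side of the second line of (B.3). As $G^\star\succeq0$, we have $\lambda\le\|G-G^\star\|^\star$, so this addition suffices. □

The next lemma is a weighted Hardy inequality. It lets the quartic penalty absorb the errors $\rho_i^4$ without knowledge of $D$.

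**Lemma 3.** $\sum_{i<k}w_i\rho_i^4\le14\sum_{i<k}w_iz_{i+1}^4$.

*Proof.* Let $\chi=1-2\theta/3$. The AM–GM inequality gives $\chi^3\ge(1-\theta)^2$. From $u^+\le(1-\theta)u+\theta z^+$ and convexity,

$$(u^+)^4\le\frac{(1-\theta)^4u^4}{\chi^3}+\frac{\theta^4(z^+)^4}{(1-\chi)^3}\le(1-\theta)^2u^4+\frac{27}8\theta(z^+)^4.$$

Multiplying by $A_{i+1}\mu_i$ gives

$$A_{i+1}\mu_{i+1}u_{i+1}^4\le A_i\mu_iu_i^4-\theta_iA_i\mu_iu_i^4+\tfrac{27}8w_iz_{i+1}^4.$$

Now $u_0=0$, and $\theta_iA_i\mu_i\ge w_i/3$ for $i\ge1$. Summing over $i<k$ yields $\sum w_iu_i^4\le\frac{81}8\sum w_iz_{i+1}^4$.

Also, $z_0=0$ and $w_i\le2w_{i-1}$, so $\sum w_iz_i^4\le2\sum w_iz_{i+1}^4$. The claim follows from $\rho_i^4\le u_i^4+z_i^4+z_{i+1}^4$. □

*Proof of Theorem 1.* Multiply (B.2) by $A_{i+1}$ and sum over $i<k$. By Lemma 3 and $14\cdot544\le8000$,

$$A_ke_k\le\sum_{i<k}\big[\varphi_i(Z_{i+1})-\varphi_i(V)+18\beta h_i^2\big]+10^4\Delta^2\sum_{i<k}w_i. \tag{B.7}$$

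In the accelerated version, the optimality condition for Step 2 and the three-point identity for Bregman distances give

$$\varphi_i(Z_{i+1})-\varphi_i(V)+18\beta\Pi_i(Z_{i+1})\le18\beta\big(\Pi_i(V)-\Pi_{i+1}(V)\big).$$

By (III.1), the first sum in (B.7) is then at most $18\beta\kappa D^2$.

In the plain version, $\varphi_i(Z_{i+1})-\varphi_i(V)+72\beta z_{i+1}^2\le72\beta D^2$, and $\sum h_i^2\le4\sum z_{i+1}^2$. The first sum is then at most $72\beta kD^2$.

Finally, $w_i\le2Lk/\min\{k,m+2\}$ for $i<k$. Divide (B.7) by $A_k\ge k^2/2$ and use $f(X_k)-f^\star\le e_k$. □

## Appendix C. Proof of Theorem 2

Write $G_i=\nabla f(X_i)$, $g_i=\|G_i-G^\star\|^\star$, $d_i=\|X_i-X^\star\|_F$, and
$$M_i(\xi)=X_i-(G_i+\xi P_\perp)/L.$$
For large $\xi$, the quadratic form of $M_i(\xi)$ is negative definite on the range of $P_\perp$, so $M_i(\xi)$ has at most $r$ positive eigenvalues. By continuity, $\xi_i$ exists. Moreover, if $\xi_i>0$, the $(s+1)$-th largest eigenvalue of $M_i(\xi_i)$ is zero.

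*Step 1: the total shrinkage.* If $\xi_i>0$, let $Q$ project onto $s+1$ leading eigenvectors of $M_i(\xi_i)$. Then $\langle Q,P_\perp\rangle\ge s-r+1$. If $\xi_i=0$, let $Q$ project onto the range of $X_{i+1}$.

In both cases $\mathrm{Tr}X_{i+1}=\langle Q,M_i(\xi_i)\rangle$, and
$$-\langle Q,G_i\rangle\le\langle Q,G^\star-G_i\rangle\le(s+1)^{1/q}g_i.$$
Since $\langle Q,X_i\rangle\le\mathrm{Tr}X_i$, it follows that

$$(s-r+1)\xi_i\le L(\mathrm{Tr}X_i-\mathrm{Tr}X_{i+1})+(s+1)^{1/q}g_i.$$

We also have $\mathrm{Tr}X_0-\mathrm{Tr}X_k\le\langle P,X_0-X_k\rangle\le\sqrt r(d_0+d_k)$. Summing over $i<k$ and multiplying by $\nu$ gives

$$\mathrm{Tr}(P_\perp X^\star)\sum_{i<k}\xi_i\le L\nu\sqrt r(d_0+d_k)+\nu(s+1)^{1/q}\sum_{i<k}g_i. \tag{C.1}$$

*Step 2: descent.* The matrix $X_{i+1}$ minimizes $\langle G_i+\xi_iP_\perp,X\rangle+\frac L2\|X-X_i\|_F^2$ over $X\succeq0$. Strong convexity and $\langle P_\perp,X_{i+1}\rangle\ge0$ give

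$$\langle G_i,X_{i+1}-X^\star\rangle+\frac L2\|X_{i+1}-X_i\|_F^2\le\xi_i\mathrm{Tr}(P_\perp X^\star)+\frac L2(d_i^2-d_{i+1}^2).$$

By both parts of (II.1) and $\|\cdot\|\le\|\cdot\|_F$, the left side is at least $f(X_{i+1})-f^\star+g_i^2/(2L)$.

Sum over $i<k$, insert (C.1), and use

$$\nu\sqrt r(d_0+d_k)\le\frac{d_0^2+d_k^2}2+r\nu^2,\qquad\nu(s+1)^{1/q}g_i-\frac{g_i^2}{2L}\le\frac L2(s+1)^{2/q}\nu^2.$$

Dividing by $k$ proves (IV.1).

For the last claim, choose $R$ attaining $D(U_0,U^\star)$. Then
$$\mathrm{Tr}(P_\perp X^\star)=\|P_\perp(U^\star R-U_0)\|_F^2\le r^{1-2/q}D^2,$$
and $s-r+1\ge(s+1)/2$ when $s\ge2r$. □

## Appendix D. Proof of Theorem 3

We construct instances with $L=23a$. Multiplying them by a constant gives any other $L$.

*Step 1: the instances.* Split $\{1,\dots,n\}$ into $\ell$ equal groups, and define a random $\Omega\in\mathbb R^{n\times r}$ as follows. For $j\le\ell$, column $j$ is supported on group $j$ and has entries $\pm\sqrt{\ell/n}$ there. The first sign in each group is positive, and the other signs are independent and uniform. Any remaining columns are zero.

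Then $\Omega\Omega^\top$ is a projector of rank $\ell$. Let $C\in\mathbb R^{\ell\times n}$ select the first coordinate of each group. The matrix $C\Omega$ is deterministic, and $C$ is injective on the range of $\Omega$.

Put
$$\psi=\tfrac12\|\cdot\|_{S_a}^2,\qquad c=\frac\ell{2s},\qquad\zeta=\frac c{2s}\le\frac\ell4,\qquad\alpha=n^{2/q-2}\le1.$$
For symmetric $n\times n$ matrices $W$, define

$$J(W;t,Q)=\psi\big(W-Q-(1-t)\Omega\Omega^\top\big)+\frac\alpha2(\mathrm{Tr}W-\ell+t\zeta)^2+\frac{\alpha\ell\zeta}4\,t,$$

$$h_\Omega(W)=\min\{J(W;t,Q):\ 0\le t\le1,\ 0\preceq Q\preceq tcI\}.$$

Let $h_\circ$ be the same minimum with $t$ fixed to $1$. It does not depend on $\Omega$, and $h_\Omega\le h_\circ$. For $X=\begin{bmatrix}A&B^\top\\B&W\end{bmatrix}$, set

$$f_\Omega(X)=\psi(A-I_r)+\delta^2\psi(CB-\delta C\Omega)+\delta^4h_\Omega(W/\delta^2).$$

Define the deterministic function $f_\circ$ by using $h_\circ$ in place of $h_\Omega$.

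*Step 2: convexity and smoothness.* The function $J$ is jointly convex, and the constraint set is convex and compact. Hence $h_\Omega$ and $h_\circ$ are convex.

Fixing a minimizing pair $(t,Q)$ at $W$ gives a smooth majorant that touches at $W$. A convex function with such a majorant is differentiable at $W$, has the same gradient there, and inherits the upper bound in (II.1).

The choice of $a$ gives $\|\cdot\|_{S_a}\le e\|\cdot\|$, and Hölder's inequality gives $\alpha(\mathrm{Tr}W)^2\le\|W\|^2$. By Properties 1, $f_\Omega$ is smooth with constant $3e^2(a-1)+1\le23a$.

*Step 3: the minimizer and the sublevel set.* We have $f_\Omega\ge0$, with equality exactly when
$$A=I_r,\qquad CB=\delta C\Omega,\qquad W=\delta^2\Omega\Omega^\top.$$
If $X\succeq0$, the columns of $B$ lie in the range of $W$, so these conditions force $B=\delta\Omega$. Thus the minimizer is unique, with factor $U^\star=[I_r;\,\delta\Omega]$. It satisfies $\sigma_r(U^\star)\ge1$ and $D=\ell^{1/q}\delta$.

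Taking $(t,Q)=(1,0)$ shows that $h_\Omega(0)\le\ell^2/2$, and hence $f_\Omega(X_0)\le r^2\delta^4$. Any $U=[U';U'']$ in the sublevel set therefore satisfies

$$\|U'U'^\top-I_r\|_{S_\infty}\le\sqrt2\,r\delta^2,\qquad\|U''\|_{S_\infty}^2\le(1+\sqrt2\,r)\delta^2.$$

Let $R$ be the orthogonal polar factor of $U'$. Then

$$\|U-U^\star R\|_{S_\infty}\le\sqrt2\,r\delta^2+(1+\sqrt2\,r)^{1/2}\delta+\delta\le4r\delta,$$

so $\tilde D\le4r^2\delta$.

*Step 4: a typical query of low rank does not reveal $\Omega$.* Fix $W\succeq0$ of rank at most $s$. Let
$$E=[W-cI]_+,\qquad F=\nabla\psi(E)=\|E\|_{S_a}^{2-a}E^{a-1},$$
with $F=0$ if $E=0$. Then $F\succeq0$ has rank at most $s$, and $\langle F,W-E\rangle=c\,\mathrm{Tr}F$.

Since $\|F\|_{S_{a/(a-1)}}=\|E\|_{S_a}$ and $\mathrm{Tr}W\le\mathrm{Tr}E+sc$, we have

$$\mathrm{Tr}F\ge\|E\|_{S_a}\ge s^{1/a-1}\mathrm{Tr}E,\qquad\mathrm{Tr}W-\ell+\zeta\le\mathrm{Tr}E-\frac\ell4. \tag{D.1}$$

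Suppose that

$$\langle F,\Omega\Omega^\top\rangle\le\frac c2\mathrm{Tr}F. \tag{D.2}$$

At $(t,Q)=(1,W-E)$ we have $\nabla_QJ=-F$. By (D.1) and (D.2),

$$\partial_tJ=\langle F,\Omega\Omega^\top\rangle+\alpha\zeta\Big(\mathrm{Tr}W-\ell+\zeta+\frac\ell4\Big)\le\frac c2\mathrm{Tr}F+\zeta\,\mathrm{Tr}E\le c\,\mathrm{Tr}F.$$

Every feasible $(t,Q)$ has $\langle F,Q\rangle\le tc\,\mathrm{Tr}F$. The derivative of $J$ from $(1,W-E)$ toward $(t,Q)$ is therefore at least $(1-t)(c\,\mathrm{Tr}F-\partial_tJ)\ge0$.

Thus $(1,W-E)$ is a minimizing pair, and $h_\Omega(W)=h_\circ(W)$. The gradients agree as well, because $h_\circ-h_\Omega$ is differentiable, nonnegative, and zero at $W$.

If $\mathrm{Tr}E\ge\ell/8$, then (D.1) gives $\psi(E)\ge\ell^2s^{2/a-2}/128$. Otherwise, (D.1) shows that the second term of $J$ is at least $\alpha\ell^2/128$. Since $2-2/a\le\gamma$, condition (D.2) implies

$$h_\Omega(W)\ge\frac{\ell^2}{128}\min\{s^{-\gamma},\alpha\}. \tag{D.3}$$

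*Step 5: the probability estimate.* Let $v$ be a fixed vector, $v^{(j)}$ its restriction to group $j$, and $\Omega_j$ the $j$-th column of $\Omega$. Fixing the first sign does not change the law of $\langle v,\Omega_j\rangle^2$. Hoeffding's inequality gives

$$\Pr\Big[\langle v,\Omega_j\rangle^2>\frac c2\|v^{(j)}\|_2^2\Big]\le2e^{-nc/(4\ell)}=2e^{-n/(8s)}.$$

Apply this to the $\ell$ groups and to the at most $s$ eigenvectors of $F$ with nonzero eigenvalue. For fixed $W$, condition (D.2) fails with probability at most $2s^2e^{-n/(8s)}\le1/(2N)$.

Now fix the seed of the method and run it on $f_\circ$. Its $N$ queries do not depend on $\Omega$. With probability at least $1/2$, (D.2) holds for the rescaled lower-right block of every query.

On that event, Step 4 and induction show that the method makes the same queries on $f_\Omega$. By (D.3), each has error at least $\ell^2\delta^4\min\{s^{-\gamma},\alpha\}/128$.

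Averaging over the seed gives one fixed $\Omega$ for which this happens with probability at least $1/2$. Since $\ell^2\delta^4=\ell^{2-4/q}D^4$ and $23\cdot128\le3000$, (V.1) follows. □
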